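# A short proof of the limit theorems for change point estimators of ergodic diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tonaki, Kaino and Uchida (2021) found the convergence rates and limit distributions of quasi-likelihood estimators for the time at which the diffusion or drift parameter of a discretely observed ergodic diffusion changes. We derive their four main theorems together from one expansion of the contrast function, valid uniformly over the whole sample. The argument rests on two short lemmas and needs fewer assumptions. In particular, the uniform law of large numbers that was previously a hypothesis is proved.

*Key words and phrases.* Change point estimation, diffusion processes, discrete observations, maximal ergodic inequality, quasi-likelihood.

## 1. Introduction

Let $\{X_t\}_{t\ge0}$ be the $\mathbb R^d$-valued solution of

$$
dX_t=b(X_t,\beta)\,dt+a(X_t,\alpha)\,dW_t,\qquad X_0=x_0, \tag{1.1}
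$$

driven by a $d$-dimensional standard Wiener process $W$. The parameter $\theta=(\alpha,\beta)$ lies in a compact convex set $\Theta=\Theta_A\times\Theta_B\subset\mathbb R^p\times\mathbb R^q$ with nonempty interior. The process is observed at the times $t_i=ih$, $0\le i\le n$, where $h\to0$, $T=nh\to\infty$ and $nh^2\to0$. Either $\alpha$ or $\beta$ jumps at an unknown time, and the task is to estimate that time.

On a fixed time interval, changes in volatility were treated by De Gregorio and Iacus (2008) and Iacus and Yoshida (2012). The ergodic case, for both parameters, is due to Tonaki, Kaino and Uchida (2021), cited below as TKU. Their proof follows Iacus and Yoshida. For each of four theorems it bounds three tail probabilities, using a uniform Hájek–Rényi inequality and Taylor expansions of up to fourth order. Four further lemmas remove the estimated nuisance parameters and identify the local limits. Tonaki and Uchida (2021) dropped two rate conditions by assuming a uniform law of large numbers for a larger class of functions; see also Tonaki (2023).

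Our proof treats all cases at once. Let $Z(k)$ be the increase of the contrast when the candidate change point is moved $k$ observations from the true one, and let $m$ be the expected order of the estimation error, counted in observations. For a shrinking change we show that, uniformly in all positive and negative $k$,

$$
Z(k)=\mathcal J\frac{|k|}m+M(k)+o_p(1)\Bigl(1+\frac{|k|}m\Bigr),\qquad
M(k)=O_p(1)\Bigl(1+\frac{|k|}m\Bigr)^{3/4},
$$

where $M(k)$ is a sum of martingale differences containing no estimator. The rate follows because $Z\le0$ at its minimizer, and the limit law follows from the central limit theorem for $M$. For a fixed change, the same computation gives a lower bound of this form.

Several ingredients are borrowed. The splitting of the contrast into trend, martingale and remainder, the use of Sobolev's inequality for plug-in estimators, and the form of our condition on those estimators come from Iacus and Yoshida (2012). Summing over dyadic scales is the usual peeling device (van der Vaart and Wellner, 1996). The need to treat backward sums with care was stressed by Ling (2007). Harnack's inequality is a classical tool for transition and stationary laws; see, for example, Bogachev et al. (2008).

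Section 2 contains the statements and compares their hypotheses with those of TKU. Section 3 gives an example, and Section 4 contains the proofs.

## 2. Main Results

All true parameter values lie in the interior of $\Theta$. The change is of one of two kinds.

**Situation I.** The drift parameter is a constant $\beta^*$. For some $\tau_*^\alpha\in(0,1)$, the diffusion parameter is $\alpha_1^*$ before time $\tau_*^\alpha T$ and $\alpha_2^*\ne\alpha_1^*$ from then on.

**Situation II.** The diffusion parameter is a constant $\alpha^*$. For some $\tau_*^\beta\in(0,1)$, the drift parameter is $\beta_1^*$ before time $\tau_*^\beta T$ and $\beta_2^*\ne\beta_1^*$ from then on.

In **Case A** the two values of the changing parameter depend on $n$ and have a common limit. In **Case B** they are fixed.

Write $c^{\otimes2}=cc^{\mathsf T}$, $A=a^{\otimes2}$, $\Delta X_i=X_{t_i}-X_{t_{i-1}}$ and $\mu(f)=\int f\,d\mu$. We abbreviate $f(X_{t_{i-1}},\theta)$ to $f_{i-1}(\theta)$. The class $C_\uparrow^{4,4}$ consists of the functions whose derivatives $\partial_x^k\partial_\theta^l$, $0\le k,l\le4$, are continuous and grow at most polynomially in $x$, uniformly in $\theta$. Finally, $\mathcal W$ is a two-sided standard Wiener process.

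The following conditions are in force throughout. They carry the labels used by TKU, whose moment condition [C2] is not needed.

- **[C1]** $a$ and $b$ are Lipschitz in $x$, uniformly in the parameter.
- **[C3]** $\inf_{x,\alpha}\det A(x,\alpha)>0$.
- **[C4]** $a,b\in C_\uparrow^{4,4}$.
- **[C5]** For each $\theta$, the equation in (1.1) has an ergodic stationary solution whose marginal law $\mu_\theta$ has all moments. If $\theta_n\to\theta_0$, then $\mu_{\theta_n}(f)\to\mu_{\theta_0}(f)$ for every continuous $f$ of polynomial growth.

### 2.1. Estimation for the diffusion parameter

In Situation I, put $\vartheta_\alpha=|\alpha_1^*-\alpha_2^*|$ and

$$
\begin{aligned}
\Xi^\alpha(x,\alpha)&=\bigl[\operatorname{tr}\bigl(A^{-1}\partial_{\alpha^k}A\,A^{-1}\partial_{\alpha^l}A\bigr)(x,\alpha)\bigr]_{k,l=1}^p,\\
\Gamma^\alpha(x,\alpha_1,\alpha_2)&=\operatorname{tr}\bigl(A^{-1}(x,\alpha_1)A(x,\alpha_2)\bigr)-d-\log\det\bigl(A^{-1}(x,\alpha_1)A(x,\alpha_2)\bigr),\\
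F_i(\alpha)&=h^{-1}\operatorname{tr}\bigl(A_{i-1}^{-1}(\alpha)(\Delta X_i)^{\otimes2}\bigr)+\log\det A_{i-1}(\alpha).
\end{aligned}
$$

Given $\Theta_A$-valued estimators $\hat\alpha_1,\hat\alpha_2$, let $\hat\tau_n^\alpha$ be any measurable minimizer over $\tau\in[0,1]$ of

$$
\sum_{i=1}^{[n\tau]}F_i(\hat\alpha_1)+\sum_{i=[n\tau]+1}^nF_i(\hat\alpha_2).
$$

The conditions for this situation are these.

- **[C6-I]** $\hat\alpha_j-\alpha_j^*=o_p(\vartheta_\alpha)$ for $j=1,2$.
- **[A-I]** $\alpha_1^*,\alpha_2^*\to\alpha_0\in\operatorname{Int}\Theta_A$, $n\vartheta_\alpha^2\to\infty$ and $h/\vartheta_\alpha^2\to\infty$. The limit $e_\alpha=\lim\vartheta_\alpha^{-1}(\alpha_1^*-\alpha_2^*)$ exists, and
$$\mathcal J_\alpha=\tfrac12e_\alpha^{\mathsf T}\,\mu_{(\alpha_0,\beta^*)}\bigl(\Xi^\alpha(\cdot,\alpha_0)\bigr)\,e_\alpha>0.$$
- **[B-I]** $\inf_x\Gamma^\alpha(x,\alpha_1^*,\alpha_2^*)>0$.

**Theorem 1.** In Case A of Situation I, conditions [C6-I] and [A-I] imply

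$$
n\vartheta_\alpha^2(\hat\tau_n^\alpha-\tau_*^\alpha)\xrightarrow{d}\operatorname*{argmin}_{v\in\mathbb R}\bigl\{-2\mathcal J_\alpha^{1/2}\mathcal W(v)+\mathcal J_\alpha|v|\bigr\}.
$$

**Theorem 2.** In Case B of Situation I, conditions [C6-I] and [B-I] imply $n(\hat\tau_n^\alpha-\tau_*^\alpha)=O_p(1)$.

### 2.2. Estimation for the drift parameter

In Situation II, put $\vartheta_\beta=|\beta_1^*-\beta_2^*|$ and

$$
\begin{aligned}
\Xi^\beta(x,\alpha,\beta)&=\partial_\beta b(x,\beta)^{\mathsf T}A^{-1}(x,\alpha)\,\partial_\beta b(x,\beta),\\
\Gamma^\beta(x,\alpha,\beta_1,\beta_2)&=\operatorname{tr}\bigl(A^{-1}(x,\alpha)(b(x,\beta_1)-b(x,\beta_2))^{\otimes2}\bigr),\\
G_i(\beta\mid\alpha)&=h^{-1}\operatorname{tr}\bigl(A_{i-1}^{-1}(\alpha)(\Delta X_i-hb_{i-1}(\beta))^{\otimes2}\bigr).
\end{aligned}
$$

Given estimators $\hat\alpha\in\Theta_A$ and $\hat\beta_1,\hat\beta_2\in\Theta_B$, let $\hat\tau_n^\beta$ be any measurable minimizer over $\tau\in[0,1]$ of

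$$
\sum_{i=1}^{[n\tau]}G_i(\hat\beta_1\mid\hat\alpha)+\sum_{i=[n\tau]+1}^nG_i(\hat\beta_2\mid\hat\alpha).
$$

The corresponding conditions are these.

- **[C6-II]** $\hat\alpha-\alpha^*=o_p(\vartheta_\beta)$, and $\hat\beta_j-\beta_j^*=o_p(\vartheta_\beta)$ for $j=1,2$.
- **[A-II]** $\beta_1^*,\beta_2^*\to\beta_0\in\operatorname{Int}\Theta_B$ and $T\vartheta_\beta^2\to\infty$. The limit $e_\beta=\lim\vartheta_\beta^{-1}(\beta_1^*-\beta_2^*)$ exists, and
$$\mathcal J_\beta=e_\beta^{\mathsf T}\,\mu_{(\alpha^*,\beta_0)}\bigl(\Xi^\beta(\cdot,\alpha^*,\beta_0)\bigr)\,e_\beta>0.$$
- **[B-II]** $\inf_x\Gamma^\beta(x,\alpha^*,\beta_1^*,\beta_2^*)>0$.

**Theorem 3.** In Case A of Situation II, conditions [C6-II] and [A-II] imply

$$
T\vartheta_\beta^2(\hat\tau_n^\beta-\tau_*^\beta)\xrightarrow{d}\operatorname*{argmin}_{v\in\mathbb R}\bigl\{-2\mathcal J_\beta^{1/2}\mathcal W(v)+\mathcal J_\beta|v|\bigr\}.
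$$

**Theorem 4.** In Case B of Situation II, conditions [C6-II] and [B-II] imply $T(\hat\tau_n^\beta-\tau_*^\beta)=O_p(1)$.

**Remark 1.** These statements contain Theorems 1–4 and Corollary 1 of TKU. Their $\sqrt n$- and $\sqrt T$-consistent estimators satisfy our [C6-I] and [C6-II], because $n\vartheta_\alpha^2\to\infty$ and $T\vartheta_\beta^2\to\infty$. The existence of $e_\alpha,e_\beta$ and the positivity of $\mathcal J_\alpha,\mathcal J_\beta$ are implicit in their statements, since the limits are undefined otherwise.

The following assumptions of TKU are not used:

- the uniform laws of large numbers [A2-I] and [A2-II];
- the additional smoothness and rate condition [A3-II];
- the boundedness conditions [B2-I] and [B2-II];
- the requirements $T\vartheta_\alpha\to0$ and $T\vartheta_\beta^4\to0$;
- the prescribed speed of convergence to $\alpha_0$ or $\beta_0$.

## 3. Example

Take the Ornstein–Uhlenbeck process $dX_t=-\beta(X_t-\gamma)\,dt+\alpha\,dW_t$, with $\alpha$ and $\beta$ bounded away from zero. Its invariant law is $N(\gamma,\alpha^2/(2\beta))$, and the standing conditions hold.

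For a fixed change in $\alpha$, the function $\Gamma^\alpha$ is a positive constant, so Theorem 2 gives the rate $n$. For a fixed change in $\gamma$ alone, $\Gamma^\beta=(\beta^*/\alpha^*)^2(\gamma_1^*-\gamma_2^*)^2$, so Theorem 4 gives the rate $T$. Neither change is covered by the corresponding theorem of TKU, because the unbounded drift violates their [B2-I] and [B2-II].

## 4. Proofs

We drop the labels $\alpha,\beta$ from $\tau_*$, $\hat\tau_n$, $\vartheta$ and $\mathcal J$, and put $\kappa=[n\tau_*]$. In any formula for the $i$th increment, $j=1$ if $i\le\kappa$ and $j=2$ if $i>\kappa$. The following notation covers both situations. Its last two rows concern Case A only.

| | Situation I | Situation II |
|---|---|---|
| $s$ | $1$ | $h$ |
| $\theta_j^*$; $\hat\theta_j$ | $(\alpha_j^*,\beta^*)$; $(\hat\alpha_j,\beta^*)$ | $(\alpha^*,\beta_j^*)$; $(\hat\alpha,\hat\beta_j)$ |
| $H_i(\theta)$ | $F_i(\alpha)$ | $G_i(\beta\mid\alpha)$ |
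| $\Gamma(x,\theta,\theta')$ | $\Gamma^\alpha(x,\alpha,\alpha')$ | $\Gamma^\beta(x,\alpha,\beta,\beta')$ |
| $u(x,\theta)$ | $A^{-1}(x,\alpha)$ | $-2A^{-1}(x,\alpha)b(x,\beta)$ |
| $\varepsilon_i$ | $h^{-1}(\Delta X_i)^{\otimes2}-A_{i-1}(\alpha_j^*)$ | $h^{-1/2}(\Delta X_i-hb_{i-1}(\beta_j^*))$ |
| $\theta_0$; $e$ | $(\alpha_0,\beta^*)$; $(e_\alpha,0)$ | $(\alpha^*,\beta_0)$; $(0,e_\beta)$ |
| $\varphi(x)$ | $\frac12e_\alpha^{\mathsf T}\Xi^\alpha(x,\alpha_0)e_\alpha$ | $e_\beta^{\mathsf T}\Xi^\beta(x,\alpha^*,\beta_0)e_\beta$ |

Thus $\mathcal J=\mu_{\theta_0}(\varphi)$. Substituting $\varepsilon_i$ into the definition of $F_i$ or $G_i$ gives

$$
H_i(\theta)=s\,\Gamma_{i-1}(\theta,\theta_j^*)+\sqrt s\,u_{i-1}(\theta)\cdot\varepsilon_i+(\text{terms free of the changing component of }\theta), \tag{4.1}
$$

where the dot is the Euclidean inner product of vectors or matrices.

Let $\mathbb E_{i-1}$ be conditional expectation given $\{W_t\}_{t\le t_{i-1}}$. The letter $R$ denotes a function $C(1+|x|)^C$, where $C$ may vary from line to line but does not depend on $n$, $i$ or $\theta$. By [C3] and [C4], the functions $u$ and $\Gamma$ and their parameter derivatives up to order three are bounded by $R$.

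We use the standard moment estimates, which follow from Itô's formula (cf. Kessler, 1997). For every $i$ and fixed $\nu\ge2$, we have $\mathbb E_{i-1}|\Delta X_i|^\nu\le h^{\nu/2}R_{i-1}$ and $|\mathbb E_{i-1}\Delta X_i|\le hR_{i-1}$. Except for the increment $i=\kappa+1$, which may straddle the change, $\mathbb E_{i-1}\Delta X_i$ and $\mathbb E_{i-1}(\Delta X_i)^{\otimes2}$ lie within $h^2R_{i-1}$ of $hb_{i-1}$ and $hA_{i-1}$, evaluated at $\theta_j^*$. Hence, with $\xi_i=\varepsilon_i-\mathbb E_{i-1}\varepsilon_i$,

$$
\mathbb E_{i-1}|\xi_i|^\nu\le R_{i-1},\qquad
|\mathbb E_{i-1}\varepsilon_i|\le\sqrt s\,\bigl(h+1_{\{i=\kappa+1\}}\bigr)R_{i-1}. \tag{4.2}
$$

For integers $-\kappa\le k\le n-\kappa$, set

$$
m=\frac1{s\vartheta^2},\qquad w_k=1+\frac{|k|}m,\qquad
I_k=\begin{cases}\{\kappa+1,\dots,\kappa+k\},&k\ge0,\\ \{\kappa+k+1,\dots,\kappa\},&k<0.\end{cases}
$$

In Case A, $mh\to\infty$ and $n/m\to\infty$. In both cases, $(h/\vartheta)^2=nh^2/(n\vartheta^2)\to0$. **All $O_p$ and $o_p$ terms below are uniform in $k$ and $i$.**

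**Lemma 1.** Let $f\ge0$ be continuous and of polynomial growth. Then

(a) $\displaystyle\sum_{i\in I_k}f_{i-1}=O_p(1)\,|k|$;

(b) in Case A, $\displaystyle\frac1m\sum_{i\in I_k}f_{i-1}=\mu_{\theta_0}(f)\frac{|k|}m+o_p(1)\,w_k$.

*Proof.* [i] *The stationary case.* First replace $X$ by the stationary solution $\{Y_t\}_{t\in\mathbb R}$ with parameter $\theta_j^*$, where $j=1$ for $k<0$ and $j=2$ for $k>0$. For a nonnegative stationary sequence $(U_l)$, the maximal ergodic inequality states that

$$
P(U^*>\lambda)\le\frac{\mathbb EU_1}\lambda,\qquad U^*=\sup_{l\ge1}\frac{U_1+\dots+U_l}l .
$$

A stationary sequence read backwards is stationary, so the sign of $k$ is irrelevant. Taking the successive summands as the $U_l$ proves (a), since $\mu_{\theta_j^*}(f)$ is bounded in $n$.

For (b), put $\bar f=\mu_{\theta_0}(f)$ and fix $S>0$. Starting at the change point, cut the summands into blocks of $N=[S/h]$ terms. Let $U_l$ be the distance from $\bar f$ to the mean of the $l$th block. As $f\ge0$, the sum over $I_k$ lies between the sums over the first $[|k|/N]$ and the first $[|k|/N]+1$ blocks. It therefore differs from $|k|\bar f$ by at most $(|k|+N)U^*+N\bar f$. Since $N/m\to0$, it suffices to show that $\lim_{S\to\infty}\lim_{n\to\infty}\mathbb EU_1=0$.

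By [C5] and the continuous dependence of solutions on the initial value and the parameter, $Y$ converges in law in $C[0,S]$ to the stationary solution $Y^0$ with parameter $\theta_0$. Also, $U_1$ is bounded in $L^2$. Hence

$$
\mathbb EU_1\longrightarrow\mathbb E\Bigl|\frac1S\int_0^Sf(Y_t^0)\,dt-\bar f\Bigr|,
$$

and the right side tends to zero as $S\to\infty$ by ergodicity.

[ii] *Passage from $Y$ to $X$.* Let $P_t^\theta$ be the transition semigroup. For $0\le g\in C_c^\infty$, the function $\psi(t,x)=P_t^\theta g(x)$ is a nonnegative classical solution of Kolmogorov's equation $\partial_t\psi=\frac12\operatorname{tr}(A\partial_x^2\psi)+b\cdot\partial_x\psi$ (Friedman, 1975, Chapter 5). By the parabolic Harnack inequality (Krylov and Safonov, 1981), every such solution satisfies

$$
\psi(1,x)\le C_r\,\psi(2,y)\qquad(|x|,|y|\le r).
$$

Here $C_r$ depends only on $d$, $r$ and bounds for $A$, $A^{-1}$, $b$ on the ball of radius $r+1$, so it can be chosen independently of $\theta$. For large $r$, the ball of radius $r$ has $\mu_{\theta_j^*}$-measure at least $1/2$ for all $n$. Integrating in $y$ and using invariance, we get

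$$
P_1^{\theta_j^*}(x,\cdot)\le2C_r\,\mu_{\theta_j^*}\qquad(|x|\le r).
$$

By the Markov property, the law of $X$ on $[1,\tau_*T]$ is at most a constant times that of $Y$. In particular, $X_{t_\kappa}$ and $X_{\tau_*T}$ are $O_p(1)$. The same domination holds on $[\tau_*T+1,T]$ after restriction to the event $\{|X_{\tau_*T}|\le r\}$, whose probability is arbitrarily close to one for large $r$.

Thus $O_p$ and $o_p$ bounds pass from $Y$ to $X$ once the summands with $t_{i-1}\in[0,1)\cup[t_\kappa,\tau_*T+1)$ are deleted. There are $O(1/h)$ such summands. Their maximum is $O_p(1)$, for $X$ as for $Y$, because the coefficients grow at most linearly. They contribute $O_p(1)\min(|k|,1/h)$ to the sum. This does not affect (a), nor does it affect (b), where $mh\to\infty$. ∎

Define the random field

$$
\mathcal M_k(\theta)=\frac{\operatorname{sgn}k}{\sqrt m}\sum_{i\in I_k}u_{i-1}(\theta)\cdot\xi_i .
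$$

**Lemma 2.** $\displaystyle\sup_{\theta\in\Theta}\bigl(|\partial_\theta\mathcal M_k(\theta)|+|\partial_\theta^2\mathcal M_k(\theta)|\bigr)=O_p(1)\,w_k^{3/4}$.

*Proof.* Fix $\nu>p+q$. We use Sobolev's inequality for $\psi\in C^1(\Theta)$ and Burkholder's inequality for martingale differences $D_i$:

$$
\sup_\Theta|\psi|^\nu\le C\int_\Theta\bigl(|\psi|^\nu+|\partial_\theta\psi|^\nu\bigr)d\theta,\qquad
\mathbb E\max_{l\le N}\Bigl|\sum_{i=1}^lD_i\Bigr|^\nu\le CN^{\nu/2-1}\sum_{i=1}^N\mathbb E|D_i|^\nu .
$$

Let $g$ be a first or second order partial derivative of $u$ in $\theta$. By (4.2) we can fix $R$ such that $(|g_{i-1}|+|\partial_\theta g_{i-1}|)^\nu\,\mathbb E_{i-1}|\xi_i|^\nu\le R_{i-1}$ on $\Theta$.

Fix $K>0$. For $l\ge0$, let $B_l$ be the union of the $I_k$ with $|k|\le2^lm$. It is an interval of at most $2^{l+1}m$ integers. Add up the terms $g_{i-1}(\theta)\cdot\xi_i$ through $B_l$ from left to right, stopping just before the corresponding sum of the $R_{i-1}$ exceeds $K2^lm$. This rule is predictable, so the partial sums form a martingale. Let $V_l$ be the supremum of its modulus over time and $\theta$. The two inequalities give $\mathbb EV_l^\nu\le CK(2^lm)^{\nu/2}$, whence

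$$
\mathbb E\sup_{l\ge0}\Bigl(\frac{V_l}{2^{3l/4}\sqrt m}\Bigr)^\nu\le CK\sum_{l\ge0}2^{-l\nu/4}<\infty .
$$

By Lemma 1(a), the probability that stopping occurs for some $l$ is arbitrarily small for large $K$, uniformly in $n$. Suppose it does not occur. Given $k$, take the least $l\ge0$ with $|k|\le2^lm$, so that $2^l\le2w_k$. The sum over $I_k$ is a difference of two values of the $l$th martingale, and so has modulus at most $2V_l$. The claim follows. ∎

**Proof of Theorems 1–4.** The contrast at $\tau=(\kappa+k)/n$, minus its value at $\tau_*$, is

$$
Z(k)=\operatorname{sgn}k\sum_{i\in I_k}\bigl(H_i(\hat\theta_1)-H_i(\hat\theta_2)\bigr).
$$

It is minimized at $\hat k=[n\hat\tau_n]-\kappa$, and

$$
Z(\hat k)\le Z(0)=0,\qquad ns\vartheta^2(\hat\tau_n-\tau_*)=\frac{\hat k+O(1)}m. \tag{4.3}
$$

[i] *Decomposition.* By (4.1) and $s=1/(m\vartheta^2)$,

$$
Z(k)=\frac1m\sum_{i\in I_k}\mathcal A_i+\frac{\mathcal M_k(\hat\theta_1)-\mathcal M_k(\hat\theta_2)}\vartheta+\varrho_k, \tag{4.4}
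$$

where

$$
\mathcal A_i=\frac{\Gamma_{i-1}(\hat\theta_{3-j},\theta_j^*)-\Gamma_{i-1}(\hat\theta_j,\theta_j^*)}{\vartheta^2}
$$

and $\varrho_k$ collects the terms containing $\mathbb E_{i-1}\varepsilon_i$. Since $\hat\theta_1-\hat\theta_2=O_p(\vartheta)$, Lemma 2 shows that the middle term of (4.4) is $O_p(1)w_k^{3/4}$. By (4.2) and Lemma 1(a),

$$
|\varrho_k|\le s\,|\hat\theta_1-\hat\theta_2|\Bigl(h\sum_{i\in I_k}R_{i-1}+R_\kappa\Bigr)=O_p(h/\vartheta)\,w_k+O_p(s\vartheta). \tag{4.5}
$$

[ii] *Case B.* Both $\Gamma(x,\theta_1^*,\theta_2^*)$ and $\Gamma(x,\theta_2^*,\theta_1^*)$ are bounded away from zero. For the first, this is the hypothesis. In Situation II the two are equal. In Situation I they are $\sum(\lambda-1-\log\lambda)$ and $\sum(\lambda^{-1}-1+\log\lambda)$, summed over the positive eigenvalues $\lambda$ of $A^{-1}(x,\alpha_1^*)A(x,\alpha_2^*)$. Either sum tends to zero along a sequence of points $x$ exactly when all the eigenvalues tend to one.

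As $\hat\theta_j-\theta_j^*=o_p(1)$ and $\Gamma(x,\theta,\theta)=0$, the mean value theorem gives $\mathcal A_i\ge c-o_p(1)R_{i-1}$ for a constant $c>0$. Step [i] and Lemma 1(a) yield

$$
Z(k)\ge\bigl(c-o_p(1)\bigr)w_k-O_p(1)\,w_k^{3/4}. \tag{4.6}
$$

At $k=\hat k$ the left side is nonpositive, so $w_{\hat k}=O_p(1)$. By (4.3), this proves Theorems 2 and 4.

[iii] *Case A: expansion and rate.* The function $\Gamma(x,\theta,\theta')$ and its gradient in $\theta$ vanish at $\theta=\theta'$. Taylor's formula therefore gives

$$
\Bigl|\Gamma(x,\theta,\theta')-\tfrac12(\theta-\theta')^{\mathsf T}\partial_\theta^2\Gamma(x,\theta_0,\theta_0)(\theta-\theta')\Bigr|
\le R(x)\,|\theta-\theta'|^2\bigl(|\theta-\theta_0|+|\theta'-\theta_0|\bigr).
$$

Differentiation shows that $\frac12e^{\mathsf T}\partial_\theta^2\Gamma(x,\theta_0,\theta_0)e=\varphi(x)\ge0$. Moreover, $\hat\theta_{3-j}-\theta_j^*=\vartheta(\pm e+o_p(1))$ and $\hat\theta_j-\theta_j^*=o_p(\vartheta)$. Hence

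$$
\mathcal A_i=\varphi_{i-1}+o_p(1)R_{i-1}.
$$

Since $\hat\theta_j\to\theta_0$ and $(\hat\theta_1-\hat\theta_2)/\vartheta\to e$ in probability, Lemma 2 shows that the middle term of (4.4) equals $M(k)+o_p(1)w_k^{3/4}$, where $M(k)=\partial_\theta\mathcal M_k(\theta_0)e$. Together with Lemma 1 and (4.5), this gives

$$
Z(k)=\mathcal J\frac{|k|}m+M(k)+o_p(1)\,w_k,\qquad M(k)=O_p(1)\,w_k^{3/4}. \tag{4.7}
$$

Thus (4.6) holds with $c=\mathcal J$, and $\hat v=\hat k/m$ is $O_p(1)$.

[iv] *Case A: limit law.* Let a prime now denote the derivative at $\theta_0$ in the direction $e$. Then $M(k)=\operatorname{sgn}k\cdot m^{-1/2}\sum_{i\in I_k}\eta_i$, where $\eta_i=u'_{i-1}\cdot\xi_i$.

In conditional $L^4$ norm, $h^{-1/2}\Delta X_i$ lies within $o(1)R_{i-1}$ of the conditionally Gaussian vector $h^{-1/2}a_{i-1}(W_{t_i}-W_{t_{i-1}})$, with $a$ evaluated at $\theta_0$. For $\zeta\sim N(0,A)$,

$$
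\operatorname{Var}\bigl(\zeta^{\mathsf T}A^{-1}A'A^{-1}\zeta\bigr)=2\operatorname{tr}\bigl((A^{-1}A')^2\bigr),\qquad
\operatorname{Var}\bigl(2b'^{\mathsf T}A^{-1}\zeta\bigr)=4b'^{\mathsf T}A^{-1}b'.
$$

These equal $4\varphi$ in Situations I and II respectively. Therefore

$$
\mathbb E_{i-1}\eta_i^2=4\varphi_{i-1}+o(1)R_{i-1},\qquad\mathbb E_{i-1}\eta_i^4\le R_{i-1}.
$$

Fix $L>0$. The process $M([mv])-M([-mL])$, $-L\le v\le L$, is a martingale, because it adds the terms $m^{-1/2}\eta_i$ from left to right. By Lemma 1, its conditional variances up to time $v$ sum to $4\mathcal J(v+L)+o_p(1)$, and its conditional fourth moments sum to $O_p(1/m)$. Under these two conditions, the martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33) gives convergence to a Wiener process with variance $4\mathcal J$ per unit time. Subtracting the value at $v=0$ and using (4.7), we obtain

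$$
Z([mv])\xrightarrow{w}\mathbb H(v)=-2\mathcal J^{1/2}\mathcal W(v)+\mathcal J|v|\quad\text{in }\mathbb D[-L,L].
$$

The process $\mathbb H$ is continuous and tends to infinity as $|v|\to\infty$. Its minimizer $v^\dagger$ is almost surely unique, since a continuous Gaussian process with nondegenerate increments cannot attain its infimum twice (Kim and Pollard, 1990, Lemma 2.6). Now $\hat v$ minimizes $v\mapsto Z([mv])$. For a closed set $D\subset\mathbb R$, the portmanteau theorem gives

$$
\limsup_{n\to\infty}P(\hat v\in D,\ |\hat v|\le L)
\le P\Bigl(\inf_{D\cap[-L,L]}\mathbb H\le\inf_{[-L,L]}\mathbb H\Bigr)
\le P(v^\dagger\in D)+P(|v^\dagger|>L).
$$

Letting $L\to\infty$ and using $\hat v=O_p(1)$ shows that $\hat v\xrightarrow{d}v^\dagger$. By (4.3) and $m\to\infty$, this proves Theorems 1 and 3. ∎

**Remark 2.** Lemma 1, and with it Harnack's inequality, can be skipped if one grants the hypotheses of TKU in the form in which their proofs use them. This means moments of the observed process that are bounded uniformly in $n$ and $t$, and a law of large numbers on both sides of the change, namely Lemma 1(b) for $f=\varphi$. Then Lemma 2 needs no stopping, and Markov's inequality handles $R_\kappa$ and the remainders in Step [iv]. Elsewhere, Hölder's inequality gives

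$$
\frac1m\sum_{i\in I_k}R_{i-1}\le w_k\Bigl(\frac1m\sum_{i=1}^nR_{i-1}^4\Bigr)^{1/4}=O_p\bigl((n/m)^{1/4}\bigr)w_k .
$$

This replaces Lemma 1(a), because under their rate conditions every factor multiplying such a sum is $O_p((m/n)^{1/2})$.

We have proved Lemma 1 because [A2-I] and [A2-II], as stated in TKU, cover only forward sums of at least $[n^{1/r}]$ terms, with $r\in(1,2)$ and $nh^r\to\infty$. Both proofs need sums in both directions, from lengths of order $m$ onward.

**Remark 3.** The condition $h/\vartheta_\alpha^2\to\infty$ enters only through Lemma 1(b) for $f=\varphi$. It can therefore be omitted when $\varphi$ is constant, for instance when $a(x,\alpha)=\sigma(x)c(\alpha)$.
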